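# The Exact Worst-Case Rate of the BFGS Method with a Delayed Update on Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the BFGS method with exact line searches on a strictly convex quadratic in $n\ge3$ variables, when each update comes into use one iteration late. Omitting finitely many updates is known only to postpone termination. We show that delaying them destroys termination, and we find the rate of convergence that takes its place. If $E_k$ is the error in the function value, the largest possible value of $\limsup E_k^{1/k^2}$ is the root in $(0,1)$ of $q^{n-2}+q^{n/2}=1$. It is attained on problems whose condition number is arbitrarily close to one. For any bounded delay we prove an upper bound of the same form, with a cruder constant.

## 1. Introduction

In 1963 Fletcher and Powell [1] proved that a variable metric method with exact line searches minimizes a convex quadratic in at most $n$ steps. Much later work, including that of Powell [2] and Buckley [3], asks how far the method can be altered without losing this property.

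Nazareth and Nocedal [4] give two results of this kind. Their Theorem 3.1 allows the search direction to be formed from the *previous* matrix, provided that the conjugate gradient multiple of the last direction is added. Their Theorem 3.3 allows any multiple between updates, including zero, provided that each update uses the *last* step taken. They remark, without proof, that termination requires the last step to be used.

In this paper we take both liberties at once, and search along $-H_{k-1}g_k$ in place of $-H_kg_k$. Let $q_n$ be the root in $(0,1)$ of

$$q^{n-2}+q^{n/2}=1 ,\qquad n\ge 3. \tag{1.1}$$

For the BFGS update with exact line searches, we prove that

$$\max\ \limsup_{k\to\infty}\ \bigl(f(x_k)-f(x^*)\bigr)^{1/k^2}=q_n . \tag{1.2}$$

The maximum is over all strictly convex quadratics in $n$ variables, all starting points and all positive definite starting matrices. We have $q_3\approx0.570$, $q_4=1/\sqrt2$, and $q_n^{\,n}\to(3-\sqrt5)/2$.

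The closest later result is that of Kolda, O'Leary and Nazareth [5], who show that skipping $p$ updates gives termination within $n+p$ steps. Ansari-Önnestam and Forsgren [6] relax the line search instead, and use each new step at once. Soori et al. [7] prove local superlinear convergence of a quasi-Newton method with delays. For the classical methods without delay, Rodomanov and Nesterov [8] give rates of the form $(c/k)^{k/2}$. They also obtain rates of the form $\exp(-ck^2)$, with $c$ depending on the condition number, by updating along specially chosen directions [9]. We know of no earlier determination of the rate under a delay.

Section 2 reduces the method to a recurrence for two polynomials and an angle. Section 3 constructs an example with rate $q_n$, and Section 4 shows that no example is slower. Section 5 treats longer delays, and an update made with an earlier step of the same cycle. Exact arithmetic is assumed throughout.

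## 2. The BFGS Method with a Delayed Update

### 2.1. Algorithms

Let $f(x)=\frac12(x-x^*)^TA(x-x^*)$, with $A$ symmetric and positive definite. Write

$$g_k=\nabla f(x_k),\quad s_k=x_{k+1}-x_k,\quad y_k=g_{k+1}-g_k,\quad E_k=f(x_k)-f(x^*).$$

Given a symmetric positive definite $H_0$, the BFGS matrices are

$$H_{k+1}=\Bigl(I-\frac{s_ky_k^T}{s_k^Ty_k}\Bigr)H_k\Bigl(I-\frac{y_ks_k^T}{s_k^Ty_k}\Bigr)+\frac{s_ks_k^T}{s_k^Ty_k}.$$

**Algorithm 2.1.** Put $H_{-1}=H_0$. While $g_k\ne0$, let $x_{k+1}$ minimize $f$ along the direction $-H_{k-1}g_k$ from $x_k$.

**Algorithm 2.2.** Proceed in the same way, but use the direction $-H_{j(k)}g_k$, where $j(k)$ is any index with $\max(0,k-D)\le j(k)\le k$. Here $D\ge1$ is a fixed integer.

Algorithm 2.1 is a special case of Algorithm 2.2. It is also what remains of the generalized conjugate gradient method of Nazareth [10], with a BFGS update at every step, when the multiple of the last direction is deleted.

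### 2.2. Properties and Interpretations

**a) Normalization.** Replacing $x-x^*$ by $A^{1/2}(x-x^*)$ and $H_k$ by $A^{1/2}H_kA^{1/2}$, we may assume that $A=I$. Let $v_k$ be a unit vector along $s_k$, and let $\Pi_k=I-v_kv_k^T$. Then

$$g_{k+1}=\Pi_kg_k,\qquad H_{k+1}-I=\Pi_k(H_k-I)\Pi_k . \tag{2.1}$$

In particular $H_{k+1}v_k=v_k$. The eigenvalues of every $H_k$ lie in the smallest interval containing $1$ and the eigenvalues of $H_0$. The number

$$r_k=(E_{k+1}/E_k)^{1/2}$$

is the sine of the angle between $g_k$ and $v_k$.

**b) Superlinear convergence.** The first lemma is the usual Frobenius norm argument; see Broyden, Dennis and Moré [11].

**Lemma 2.1.** *If Algorithm 2.2 does not terminate, then $(H_k-I)v_k\to0$ and $r_k\to0$.*

*Proof.* The map $X\mapsto\Pi_kX\Pi_k$ is an orthogonal projection for the Frobenius inner product. Hence

$$\sum_k\|H_{k+1}-H_k\|_F^2\le\|H_0-I\|_F^2.$$

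Since $H_{k+1}v_k=v_k$, both $(H_k-I)v_k$ and $(H_{j(k)}-I)v_k$ tend to zero. Finally, $g_k$ is parallel to $H_{j(k)}^{-1}v_k$, so $r_k\to0$. ∎

We shall obtain rates by counting the steps at which $r_k$ is large.

**Lemma 2.2.** *Suppose that all $r_k>0$, and that the number of $k$ with $r_k\ge\delta$ is at most $(\gamma+o(1))\log(1/\delta)$ as $\delta\to0$. Then $\limsup E_k^{1/k^2}\le e^{-1/\gamma}$.*

*Proof.* The $j$th largest of the $r_k$ is at most $\exp(-(1+o(1))j/\gamma)$. The ratio $E_k/E_0$ is at most the product of the squares of the $k$ largest. ∎

**c) A recurrence for characteristic polynomials.** Consider Algorithm 2.1 at an index $k\ge1$ with $g_k\neq0$. Since $g_k\perp v_{k-1}$, equation (2.1) gives

$$\Pi_{k-1}H_{k-1}g_k=H_kg_k\ne0 .$$

We may therefore take $a=\pm v_{k-1}$, and a unit vector $b\perp a$ parallel to $H_kg_k$, such that

$$v_k=Cb+Sa,\qquad C>0,\quad S\ge0,\quad C^2+S^2=1 .$$

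Thus $S$ measures how far the step departs from the direction that $H_k$ would have given. Let $W=\{a,b\}^\perp$. Relative to $a,b,W$, write

$$H_k=\begin{pmatrix}1&0&0\\0&1+\alpha&t^T\\0&t&K\end{pmatrix}. \tag{2.2}$$

All these quantities depend on $k$. We show the index only when it is needed.

Let $\chi_k$ be the monic characteristic polynomial of $H_k-I$ restricted to $a^\perp$, and let $\psi_k$ be that of $K-I$. Their degrees are $n-1$ and $n-2$, and

$$\frac{\chi_k(z)}{\psi_k(z)}=z-\alpha-\mu(z),\qquad \mu(z)=t^T\bigl((z+1)I-K\bigr)^{-1}t . \tag{2.3}$$

Define

$$p=t^TK^{-1}t-S^2\alpha,\qquad N=\bigl(S^2(1-p)^2+C^4\|t\|^2\bigr)^{1/2},$$

and, when $N>0$,

$$c=\frac{S(1-p)}N,\qquad \sigma=\frac{C^2}N,\qquad \omega=2c\sigma S+\sigma^2S^2\alpha .$$

Note that $c^2+\sigma^2\|t\|^2=1$.

**Lemma 2.3.** *We have*

$$r_k^2=\frac{S^2+\|K^{-1}t\|^2}{1+\|K^{-1}t\|^2}. \tag{2.4}$$

*If $g_{k+1}\ne0$, then $N>0$ and*

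$$S_{k+1}/C_{k+1}=C|p|/N, \tag{2.5}$$

$$\chi_{k+1}=S^2\chi_k+C^2z\,\psi_k, \tag{2.6}$$

$$\psi_{k+1}=\bigl[c^2+(\sigma^2z-\omega)\mu\bigr]\psi_k . \tag{2.7}$$

*Proof.* The gradient $g_k$ is parallel to $H_k^{-1}b$, and hence to $b-K^{-1}t$. This gives (2.4).

Let $e=Ca-Sb$, so that $e\perp v_k$ and $b=Cv_k-Se$. Then $g_{k+1}$ is parallel to $Se+K^{-1}t$. The next step is therefore parallel to

$$H_k(Se+K^{-1}t)=Se+pb+C^2t=Cp\,v_k+S(1-p)e+C^2t .$$

The component of this vector orthogonal to $v_k$ has length $N$, and is a nonzero multiple of $H_{k+1}g_{k+1}$. This proves that $N>0$, gives (2.5), and shows that

$$b_{k+1}=\pm(ce+\sigma t). \tag{2.8}$$

Relative to $e,W$, the restriction of $H_{k+1}-I$ to $v_k^\perp$ is

$$B=\begin{pmatrix}S^2\alpha&-St^T\\-St&K-I\end{pmatrix}. \tag{2.9}$$

Hence $\chi_{k+1}=\Delta\psi_k$, where $\Delta=z-S^2\alpha-S^2\mu$. By (2.3), this is (2.6).

Cramer's rule and block elimination now give

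$$\psi_{k+1}=\chi_{k+1}\,b_{k+1}^T(zI-B)^{-1}b_{k+1}
=\psi_k\bigl[\sigma^2\mu\Delta+(c-S\sigma\mu)^2\bigr].$$

The terms in $\mu^2$ cancel, leaving (2.7). ∎

By (2.3), the two polynomials determine $\alpha$ and $\mu$. They therefore also determine

$$\|t\|^2=\lim_{z\to\infty}z\mu(z),\qquad t^TK^{-1}t=-\mu(-1).$$

So (2.5)–(2.7) is a closed recurrence for the triple $(\chi_k,\psi_k,S_k)$.

## 3. An Example without Termination

In this section $q=q_n$ and $m=n-2$. We look for a solution of the recurrence in which $S_k$ and the zeros of $\psi_k$ shrink by a factor close to $q$ at every step.

### 3.1. An Auxiliary Polynomial

We find the required zeros by minimizing an energy. This device is due to Stieltjes (see Szegő [12, §6.7]), and was applied to equations resembling (3.2) by Yang and Yang [13].

**Lemma 3.1.** *There is a monic polynomial $P$ of degree $m$, with negative zeros $z_1,\dots,z_m$ satisfying $|z_{i+1}|<q|z_i|$, and a real number $\alpha^*$, such that*

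$$q^mP(z/q)+q^{-m}z^2P(qz)=(z^2-\alpha^*z+q^m)P(z). \tag{3.1}$$

*Proof.* Let $h=\log(1/q)$, and for $|u|>h$ let

$$\varphi(u)=\log\frac{e^u-q}{qe^u-1}.$$

This function is odd. It is positive for $u>h$, and tends to $h$ as $u\to\infty$. As $u\downarrow h$ it tends to $+\infty$, with an integrable singularity.

On the set where $u_i-u_{i+1}\ge h$ for all $i<m$, consider

$$\sum_{i=1}^m\Bigl(u_i+\frac{mh}2\Bigr)^2-\sum_{i<j}\int_h^{u_i-u_j}\varphi(u)\,du .$$

This function is continuous. The integrals grow at most linearly, so it attains its minimum.

Suppose that $u_i-u_{i+1}=h$ at the minimizer. Increasing $u_1,\dots,u_i$ by $\eta>0$ changes the function by at most $O(\eta)-\int_h^{h+\eta}\varphi$, which is negative for small $\eta$. So the minimizer is interior, and it satisfies

$$2u_i+mh=\sum_{j\ne i}\varphi(u_i-u_j).$$

Put $z_i=-e^{u_i}$. Then $|z_{i+1}|<q|z_i|$, and

$$q^{-m}z_i^2=\prod_{j\ne i}\frac{z_i-qz_j}{qz_i-z_j}. \tag{3.2}$$

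For $P=\prod(z-z_i)$, equation (3.2) says that the left side of (3.1) vanishes at each $z_i$. Its quotient by $P$ is a monic quadratic. Setting $z=0$ shows that the constant term of this quotient is $q^m$. ∎

### 3.2. The Example

**Theorem 3.1.** *Let $n\ge3$. For every sufficiently small $\varepsilon>0$ there are a symmetric matrix $A=I+O(\varepsilon)$ and a starting point for which Algorithm 2.1, with $H_0=I$, does not terminate and satisfies*

$$E_{k+1}/E_k=(1+o(1))\,\varepsilon^2q_n^{2k}\qquad(k\to\infty).$$

*In particular $E_k^{1/k^2}\to q_n$.*

*Proof.* **(i) Scaling.** Put $\varepsilon_k=\varepsilon q^k$, and write

$$\chi_k(z)=\varepsilon_k^{m+1}\hat\chi(z/\varepsilon_k),\qquad
\psi_k(z)=\varepsilon_k^{m}\hat\psi(z/\varepsilon_k),\qquad S_k=\varepsilon_k\hat S .$$

Let $\xi_k$ be the vector formed by $\hat S$ and the non-leading coefficients of $\hat\chi$ and $\hat\psi$. Polynomial division gives

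$$\hat\chi=(z-\hat\alpha)\hat\psi-R,\qquad \deg R\le m-1 .$$

Let $\nu$ be the coefficient of $z^{m-1}$ in $R$. Then

$$\alpha=\varepsilon_k\hat\alpha,\qquad \|t\|^2=\varepsilon_k^2\nu,\qquad
\mu(\varepsilon_kz)=\varepsilon_kR(z)/\hat\psi(z).$$

The function $zR(z)/\hat\psi(z)$ is analytic in $1/z$ near zero, where it takes the value $\nu$. Its value at $z=-1/\varepsilon_k$ is $t^TK^{-1}t/\varepsilon_k^2$.

It follows that, near any point with $\nu>0$ and $\varepsilon_k=0$, the quantities

$$p/\varepsilon_k^2,\qquad N/\varepsilon_k,\qquad c,\qquad \varepsilon_k\sigma,\qquad \omega$$

extend to analytic functions of $(\xi_k,\varepsilon_k)$. At $\varepsilon_k=0$ the first two equal $\nu$ and $(\hat S^2+\nu)^{1/2}$.

Hence (2.5)–(2.7) takes the form

$$\xi_{k+1}=F(\xi_k,\varepsilon_k), \tag{3.3}$$

with $F$ analytic near such points. The map $F(\cdot,0)$ first forms

$$\chi_+=z\hat\psi,\qquad \psi_+=\frac{\hat S^2\hat\psi+zR}{\hat S^2+\nu},\qquad
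S_+=\frac{\nu}{(\hat S^2+\nu)^{1/2}},$$

and then returns $q^{-m-1}\chi_+(qz)$, $q^{-m}\psi_+(qz)$ and $S_+/q$.

**(ii) A fixed point.** Let $\xi^*$ correspond to

$$\hat\chi=q^{-m}zP(qz),\qquad \hat\psi=P,\qquad \hat S=q^{m/2}.$$

By (3.1),

$$z\bigl[(z-\alpha^*)P-\hat\chi\bigr]=q^mP(z/q)-q^mP(z).$$

The right side has degree $m$ and leading coefficient $1-q^m$. So the bracket is $R$, and $\nu=1-q^m>0$.

Therefore $\hat S^2+\nu=1$ and $\psi_+=q^mP(z/q)$. By (1.1),

$$S_+/q=(1-q^m)/q=q^{m/2}.$$

Thus $F(\xi^*,0)=\xi^*$. Moreover, the zeros of $\hat\chi$ and $\hat\psi$ strictly interlace:

$$z_1/q<z_1<z_2/q<z_2<\dots<z_m/q<z_m<0 . \tag{3.4}$$

**(iii) A solution of (3.3) tending to $\xi^*$.** Let $J=\partial_\xi F(\xi^*,0)$. Choose $\lambda\in(q,1)$ different from the moduli of the eigenvalues of $J$. Let $\mathcal X$ be the Banach space of sequences $(\eta_k)_{k\ge1}$ with finite norm $\sup_k\lambda^{-k}\|\eta_k\|$.

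The map

$$(\eta,\varepsilon)\mapsto\bigl(\xi^*+\eta_{k+1}-F(\xi^*+\eta_k,\varepsilon q^k)\bigr)_{k\ge1}$$

is continuously differentiable from a neighbourhood of the origin of $\mathcal X\times\mathbb R$ into $\mathcal X$, and it vanishes at the origin. Its derivative there with respect to $\eta$ is $\eta\mapsto(\eta_{k+1}-J\eta_k)$.

This derivative has a bounded right inverse. To solve $\eta_{k+1}-J\eta_k=\zeta_k$, take

$$\eta_k=\sum_{j<k}J^{k-1-j}\zeta_j\qquad\text{or}\qquad \eta_k=-\sum_{j\ge k}J^{k-1-j}\zeta_j ,$$

on the spectral subspaces of $J$ for moduli below and above $\lambda$, respectively.

By the implicit function theorem, (3.3) has a solution with $\|\xi_k-\xi^*\|=O(\varepsilon\lambda^k)$ for every small $\varepsilon>0$. Along this solution $S_k>0$.

**(iv) The starting data.** For small $\varepsilon$, (3.4) shows that the zeros of $\chi_1$ and $\psi_1$ are real and strictly interlace. Hence

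$$\frac{\chi_1}{\psi_1}=z-\alpha-\sum_{i=1}^m\frac{t_i^2}{z-\kappa_i},$$

where $\alpha$, $t_i$ and $\kappa_i$ are real and of size $O(\varepsilon)$. Define $H_1$ by (2.2), with $K=I+\operatorname{diag}(\kappa_i)$. With $S=S_1$ and $C=C_1$, put

$$\rho=1+\alpha-t^TK^{-1}t,\qquad g_1=b-K^{-1}t,$$

$$H_0=H_1+\frac{\rho S}{C}\,(ab^T+ba^T),\qquad g_0=g_1-\frac CS\,a .$$

Then $H_0=I+O(\varepsilon)$ is positive definite, and

$$H_0g_0=\Bigl(\frac{\rho S}C-\frac CS\Bigr)a,\qquad H_1g_1=\rho b,\qquad H_0g_1=\frac\rho C\,(Cb+Sa).$$

So the first step is along $a$, and by (2.1) it produces $g_1$ and $H_1$. The second step is along $Cb+Sa$. The algorithm therefore has the prescribed triple at $k=1$.

By Lemma 2.3 and induction it has the prescribed triple at every $k$, since $S_k>0$ implies $g_{k+1}\ne0$. Also $K_k=I+O(\varepsilon_k)$, and $\hat S^2+\nu\to1$. Hence (2.4) gives $r_k/\varepsilon_k\to1$.

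Finally we undo the normalization, taking the matrix $H_0$ just constructed as the Hessian and the identity as the starting matrix. ∎

In this example $\log E_{k+j}/\log E_k\to1$ for every fixed $j$. So the method has no multi-step order of convergence greater than one, even on a quadratic.

Failure of termination is also typical. As long as the earlier gradients are nonzero, $g_k$ is a rational function of $A$ and $x_0-x^*$, and by the theorem this function is not identically zero. For $n\ge3$ and $H_0=I$, the problems on which Algorithm 2.1 terminates therefore form a set of measure zero.

## 4. No Example Is Slower

In a general run $H_k$ need not tend to $I$, and its eigenvalues may approach one at very different speeds. We deal with this by evaluating $\chi_k$ and $\psi_k$ at the point $i\delta$, where all zeros much smaller than $\delta$ have nearly the same effect. A determinant also serves as a potential in Byrd and Nocedal [14], there without the parameter $\delta$.

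Throughout this section we fix a run of Algorithm 2.1 that does not terminate. Constants may depend on the run but not on $\delta$. In the two lemmas, $o(1)$ refers to $k\to\infty$.

### 4.1. Basic Estimates

**Lemma 4.1.** *The quantities $S_k$, $\alpha_k$ and $N_k$ tend to zero, and*

$$r_k=(1+o(1))N_k,\qquad \omega_k=O(c_k^2),$$

$$S_k=(1+o(1))\,c_kN_k,\qquad S_{k+1}=(1-c_k^2+o(1))\,N_k . \tag{4.1}$$

*Proof.* By Lemma 2.1 and (2.4), $S\to0$ and $t\to0$. Since $(H_k-I)v_k=C(\alpha b+t)$, also $\alpha\to0$. Hence $p\to0$ and $N\to0$.

The definitions of $c$, $\sigma$ and $\omega$ now give

$$S=(1+o(1))cN,\qquad \|t\|^2=(1-c^2+o(1))N^2,\qquad \omega=O(c^2).$$

Next, $(H_{k+1}-I)b_{k+1}=\alpha_{k+1}b_{k+1}+t_{k+1}$ tends to zero. By (2.8) and (2.9), its component in $W$ is

$$\pm\bigl(-cSt+\sigma(K-I)t\bigr).$$

So $(K-I)t=o(N)$, and therefore $K^{-1}t=t+o(N)$. It follows that $p=(1-c^2+o(1))N^2$. The remaining assertions follow from (2.4) and (2.5). ∎

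For $0<\delta\le1$ define

$$X_k=\frac{|\chi_k(i\delta)|}{\delta^{n-1}},\qquad Y_k=\frac{|\psi_k(i\delta)|}{\delta^{n-2}} .$$

The zeros of both polynomials are real and uniformly bounded. So for some constant $\Gamma$,

$$1\le X_k\le\Gamma\delta^{-(n-1)},\qquad Y_k\le\Gamma\delta^{-(n-2)} . \tag{4.2}$$

**Lemma 4.2.** *We have $Y_k\le X_k$ and*

$$X_{k+1}\le S_k^2X_k+C_k^2Y_k\le X_k . \tag{4.3}$$

*For large $k$, uniformly in $\delta$,*

$$Y_{k+1}\le(1+o(1))\,c_k^2Y_k+\frac{2\delta}{N_k}X_k . \tag{4.4}$$

*Proof.* Let $w=((1+i\delta)I-K)^{-1}t$. At $z=i\delta$ we have $\mu=t^Tw$ and $\operatorname{Im}\mu=-\delta\|w\|^2$. Taking imaginary parts in (2.3) gives

$$X_k/Y_k\ge1+\|w\|^2.$$

Hence $Y_k\le X_k$, and (4.3) follows from (2.6).

The same inequality, together with (2.3), gives two bounds:

$$|\mu|\le\|t\|\,X_k/Y_k,\qquad |\mu|\le|\alpha|+2\delta X_k/Y_k .$$

In (2.7), apply the first to the term $\sigma^2z\mu$ and the second to the term $\omega\mu$. This gives

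$$Y_{k+1}\le(c^2+|\omega\alpha|)Y_k+\delta\bigl(\sigma^2\|t\|+2|\omega|\bigr)X_k .$$

Here $\sigma^2\|t\|\le\sigma\le1/N$. By Lemma 4.1, $|\omega\alpha|\le o(1)\,c^2$, and $2|\omega|\le1/N$ for large $k$. ∎

### 4.2. The Rate

**Theorem 4.1.** *Let $n\ge3$. For any strictly convex quadratic, any $x_0$ and any symmetric positive definite $H_0$, Algorithm 2.1 either terminates or satisfies*

$$\limsup_{k\to\infty}E_k^{1/k^2}\le q_n .$$

*Proof.* By (4.4), a small value of $c_k$ tends to reduce $Y_k$. By (4.1), a value close to one reduces $S_k$. We combine the two effects.

**(i) Choice of exponent.** Let $q=q_n$ and $y=q^{n-2}$. Since $1-y=q^{n/2}<\sqrt y$, we have $y>1/3$. Therefore

$$\beta=\frac{2(1-y)}{1+y}\in(0,1).$$

On $[0,1]$ the function $(1-u)^\beta u^{1-\beta/2}$ is largest at $u=(1-\beta/2)/(1+\beta/2)=y$. Its maximum is

$$M=q^{\,n\beta/2+(n-2)(1-\beta/2)}=q^{\,n-2+\beta}. \tag{4.5}$$

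Put $Z_k=(S_k/\delta)^\beta Y_k$. By (4.1),

$$S_{k+1}^\beta c_k^2\le(M+o(1))S_k^\beta,$$

and $S_{k+1}\le2N_k$ for large $k$.

If $N_k\ge\delta$, then (4.4) gives

$$Z_{k+1}\le(M+o(1))Z_k+4(\delta/N_k)^{1-\beta}X_k.$$

If $N_k<\delta$, then $Z_{k+1}\le2Y_{k+1}\le2X_k$. In both cases,

$$Z_{k+1}\le(M+o(1))Z_k+4X_k . \tag{4.6}$$

**(ii) A decreasing quantity.** Fix $\theta\in(M,1)$. Choose $\Omega$, and then $L$, so large that

$$M+\frac4{\theta\Omega}<\theta,\qquad \Omega L^{-\beta}<\theta .$$

Define

$$\Omega_k=\begin{cases}\theta\Omega&\text{if }S_k\ge L\delta,\\ \Omega&\text{otherwise,}\end{cases}
\qquad\Lambda_k=\max(Z_k,\ \Omega_kX_k).$$

Then $\Lambda_k\ge1$. There is an index $k_0$, independent of $\delta$, such that for $k\ge k_0$ we have $S_k^2\le\frac12$ and the following statements hold.

(a) By (4.6), $Z_{k+1}\le\theta\Lambda_k$.

(b) If $S_k\ge L\delta$, then $Y_k\le L^{-\beta}Z_k$, and (4.3) gives

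$$\Omega_{k+1}X_{k+1}\le\bigl(S_k^2/\theta+\Omega L^{-\beta}\bigr)\Lambda_k\le\theta\Lambda_k .$$

(c) If $S_k<L\delta$, then (4.3) gives $\Omega_{k+1}X_{k+1}\le(\Omega_{k+1}/\Omega)\Lambda_k$.

(d) We have $\max(S_k,S_{k+1})\ge r_k/2$. This follows from Lemma 4.1, because $\max(c,1-c^2)>0.6$ on $[0,1]$.

By (a)–(c), $\Lambda_{k+1}\le\Lambda_k$ for all $k\ge k_0$, and $\Lambda_{k+1}\le\theta\Lambda_k$ whenever $S_k$ or $S_{k+1}$ is at least $L\delta$. By (d),

$$\Lambda_{k+1}\le\theta\Lambda_k\qquad\text{whenever }k\ge k_0\text{ and }r_k\ge2L\delta . \tag{4.7}$$

**(iii) Counting.** Let $k_1$ be the first index $k>k_0$ with $\prod_{j=k_0}^{k-1}S_j^2\le\delta$. Since $S_j\to0$, we have $k_1=o(\log(1/\delta))$ as $\delta\to0$.

By (4.2) and (4.3),

$$X_{k_1}\le\delta X_{k_0}+2\Gamma\delta^{-(n-2)}\le3\Gamma\delta^{-(n-2)} .$$

Also $Z_{k_1}\le\Gamma\delta^{-(n-2+\beta)}$. Hence $\Lambda_{k_1}=O(\delta^{-(n-2+\beta)})$.

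By (4.7), the number of $k$ with $r_k\ge2L\delta$ is therefore at most

$$\Bigl(\frac{n-2+\beta}{\log(1/\theta)}+o(1)\Bigr)\log\frac1\delta\qquad(\delta\to0).$$

Lemma 2.2 gives $\limsup E_k^{1/k^2}\le\theta^{1/(n-2+\beta)}$. Let $\theta$ decrease to $M$, and use (4.5). ∎

Theorems 3.1 and 4.1 together prove (1.2).

## 5. Generalizations

### 5.1. Generalization to Longer Delays

The recurrence of Lemma 2.3 is special to a delay of one. For longer delays a rougher argument still gives a rate of the same form, again independent of the condition number.

**Theorem 5.1.** *On any strictly convex quadratic in $n$ variables, Algorithm 2.2 either terminates or satisfies*

$$\limsup_{k\to\infty}E_k^{1/k^2}\le\exp\Bigl(-\frac1{8n(D+2)^2}\Bigr).$$

*Proof.* For $0<\delta\le1$, let $G_j=\bigl(I+i(H_j-I)/\delta\bigr)^{-1}$. Diagonalizing $H_j$ shows that, for real $u$,

$$\|G_ju\|^2=\operatorname{Re}u^TG_ju,\qquad \|G_ju\|^2+\|(I-G_j)u\|^2=\|u\|^2. \tag{5.1}$$

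Relative to $v_j$ and its orthogonal complement, (2.1) and block inversion give

$$G_j=\begin{pmatrix}\gamma&w^T\\w&Q\end{pmatrix},\qquad
G_{j+1}=\begin{pmatrix}1&0\\0&Q-ww^T/\gamma\end{pmatrix}.$$

Here $\gamma\ne0$ by (5.1), and $\det G_{j+1}=\det G_j/\gamma$. Also

$$\|w\|^2=\operatorname{Re}\gamma-|\gamma|^2\le|\gamma|(1-|\gamma|).$$

Therefore

$$\|G_{j+1}-G_j\|_F^2=1-|\gamma|^2+\frac{\|w\|^4}{|\gamma|^2}\le2(1-|\gamma|)\le2\log\frac{|\det G_{j+1}|}{|\det G_j|}.$$

Since $|\det G_j|\le1$, summation gives

$$\sum_j\|G_{j+1}-G_j\|_F^2\le2n\log(1/\delta)+O(1). \tag{5.2}$$

Now suppose that $k\ge D$ and $r_k\ge\delta$. Write $H=H_{j(k)}$, $G=G_{j(k)}$ and $u_k=g_k/\|g_k\|$. The real plane with orthonormal basis $v_k,u_{k+1}$ contains $u_k$ and $Hu_k$, so it contains $e=(H-I)u_k$.

We have $\|e\|\ge r_k\ge\delta$, because $r_k$ is the distance from $u_k$ to the line spanned by $Hu_k$. We also have $\|Ge\|=\delta\|(I-G)u_k\|$, by the definition of $G$.

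Let $\rho$ be the norm of $I-G$ on this plane. By (5.1),

$$1-\rho^2\le\|Ge\|^2/\|e\|^2\le\rho^2.$$

Consequently

$$\tfrac12\le\rho^2\le\|(I-G)v_k\|^2+\|(I-G)u_{k+1}\|^2 .$$

By Lemma 2.1, $u_{k+1}=\pm v_{k+1}+o(1)$. Moreover $v_k=G_{k+1}v_k$, $v_{k+1}=G_{k+2}v_{k+1}$ and $\|I-G\|\le1$. So as $k\to\infty$, uniformly in $\delta$,

$$\tfrac12-o(1)\le\|G_{k+1}-G\|^2+\|G_{k+2}-G\|^2\le2(D+2)\sum_{j=k-D}^{k+1}\|G_{j+1}-G_j\|_F^2 .$$

Each $j$ occurs in at most $D+2$ of these sums. By (5.2), the number of $k$ with $r_k\ge\delta$ is at most $(8n(D+2)^2+o(1))\log(1/\delta)$. Lemma 2.2 completes the proof. ∎

Algorithm 2.2 includes Algorithm 2.1. So for fixed $D$, Theorem 3.1 shows that the order $1/n$ in the exponent cannot be improved. We do not know the best constant for $D\ge2$.

### 5.2. Updating with an Earlier Step of the Same Cycle

The methods above use every step eventually. The remark in [4] concerns cycles of steps taken with a fixed matrix, only one of which is used in the update. The following example confirms that remark, and shows that the rate can then deteriorate with the condition number.

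Let $n=2$ and $A=I$. In each cycle take two exact steps along $-Hg$, and then apply the BFGS update with the *first* of them. Suppose that, in some orthonormal basis, $H=\operatorname{diag}(1,h)$ with $0<h<1$, and that $g$ is parallel to $(1,y)$ with $y\ne0$.

The two steps are along $(1,hy)$ and $(y,-1)$, after which the gradient is again parallel to $(1,y)$. In the basis whose first vector is along the first step, the new values are given by

$$1-h_+=\frac{1-h}{1+h^2y^2},\qquad y_+=\frac{(1-h)y}{1+hy^2}.$$

Each of the two steps multiplies the error in the function value by $y_+^2/(1+y_+^2)$. This is not zero, so the method never terminates.

The values of $|y|$ decrease geometrically. Hence $h$ increases to a limit $h_\infty<1$, which is close to the initial $h$ when the initial $y$ is small. Since $y_+/y\to1-h_\infty$,

$$E_k^{1/k^2}\to(1-h_\infty)^{1/2}.$$

This limit can be arbitrarily close to one.

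### 5.3. Strategies

For termination, it is better to discard half of the steps than to use all of them late. With exact line searches, a method that updates promptly after every second step terminates within $2n+1$ steps [4, Theorem 3.3], [5]. If the matrix must lag by one step, adding the conjugate gradient term restores termination within $n$ steps [4, Theorem 3.1]. Without either remedy, the worst-case rate of the BFGS method is given by (1.2). We have not determined the rate for other members of Broyden's class.
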